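# Functional Sparsity at the Optimal Rate: The Cost of Sparsistency

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study univariate nonparametric regression, with a continuous positive design density, when the estimate must vanish on the intervals where the true function does. For equally spaced knots, the two tuning conditions in the convergence and sparsistency theorems of Wang and Kai (2015) cannot both hold for any locally sparse function. We give a spline estimator that needs neither condition. For a Hölder function with finitely many zero intervals and errors of finite variance, it attains the optimal rate and vanishes on all of these intervals with probability tending to one. For normal errors with known variance, we find the minimax rate over Hölder balls as a function of the number of zero intervals, their minimal length, and the permitted failure probability. Over Sobolev balls of integer order, with a slowly shrinking minimal length and randomized estimators allowed, we find the exact minimax constant. It equals Pinsker's constant if and only if the exponent of the failure probability is at most an explicit positive number.

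**Key words and phrases:** B-spline, local sparsity, minimax risk, model selection, Pinsker's constant.

## 1. Introduction

In many applications a predictor affects the response over only part of its range. A fitted curve is then easier to interpret if it is exactly zero elsewhere. It is natural to ask how much accuracy must be given up for this property.

Consider the model

$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the $X_i$ are i.i.d. on $[0,1]$. The errors are i.i.d., independent of the design, with mean zero and variance $\sigma^2\in(0,\infty)$. The *zero region* of $f$ is the union of the nondegenerate intervals on which $f$ vanishes. We call $f$ *locally sparse* if this region is nonempty and $f\not\equiv0$.

Wang and Kai (2015) estimated $f$ by B-splines with a group bridge penalty. Their Theorem 1 gives the rate $n^{-r/(2r+1)}$ of Stone (1982) for smoothness $r\ge2$, under an upper bound on the tuning parameter. Their Theorem 2 gives sparsistency under an additional lower bound. As shown in Proposition 1 below, these bounds are incompatible for locally sparse functions when the knots are equally spaced.

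Local sparsity has also been studied in models for functional data, beginning with James, Wang, and Zhu (2009) and Zhou, Wang, and Wang (2013). Lin et al. (2017) analyzed a functional SCAD penalty under a condition that keeps the function from approaching zero too gently. Wang et al. (2023) obtained optimal $L_2$ rates and selection results for a group bridge of exponent $\alpha<1$ in function-on-scalar regression. They assume $\int_{f\ne0}|f|^{-2(1-\alpha)}<\infty$, which excludes a function that leaves zero like $e^{-1/x}$. Zhu et al. (2026) established region selection for a Bayesian network model under a minimum signal condition. Mallik et al. (2011) used local tests to estimate the end of a baseline interval.

Conflicts between selection and estimation are known in parametric models (Leeb and Pötscher (2008); Song and Cheng (2018)). In nonparametric models, Cai and Low (2005) determined the cost of superefficiency at a given function on a given shrinking neighborhood. Kim (2026) treated Sobolev signal detection with prescribed error probabilities. We know of no earlier determination of the minimax rate or constant under a sparsistency requirement on unknown intervals.

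In this paper, we first show that any bounded estimator of a bounded function can be made sparsistent by a screening step on held-out data, with an oracle inequality whose leading constant is arbitrarily close to one. This gives the optimal rate and sparsistency together, for any $r>0$ and finitely many zero intervals, with no condition on how $f$ leaves zero. For normal errors, we then determine the minimax rate under a uniform sparsistency requirement over Hölder balls. Over Sobolev balls of integer order we obtain the exact constant, in a regime where the minimal interval length shrinks slowly.

Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Spline approximation and functional sparsity

For $r>0$, let $\mathcal H_r(L)$ consist of the functions on $[0,1]$, bounded by $L$, whose derivative of order $\lceil r\rceil-1$ is Hölder continuous with exponent $r-\lceil r\rceil+1$ and constant $L$. We use the assumptions

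(A.1) $f\in\mathcal H_r(L)$;

(A.2) $X$ has a continuous, strictly positive density $f_X$ on $[0,1]$.

Let $\mathbb G$ be spanned by the B-splines $B_k$ of degree $d\ge\max(1,r-1)$ with $M_n$ equally spaced interior knots. Put $h_n=1/(M_n+1)$. The B-splines that are active on the $j$th knot interval have indices $A_j=\{j,\dots,j+d\}$. Under (A.1) there is $f^*=\sum_k\gamma_k^*B_k$ with $\|f-f^*\|_\infty\le Ch_n^r$ (Schumaker (1981)).

For $Z\subset[0,1]$, let $\mathbb G(Z)$ be the span of the B-splines whose closed supports do not meet $Z$.

**Lemma 1.** *Assume (A.1).*

*(a) If an interval $J\subset[0,1]$ of length $h_n$ meets the support of $B_k$, then $(\gamma_k^*)^2\le C(h_n^{2r}+h_n^{-1}\int_Jf^2)$.*

*(b) If $Z$ is a union of closed intervals of length at least $h_n$, then $\inf_{s\in\mathbb G(Z)}\|s-f\|_2^2\le C(h_n^{2r}+\int_Zf^2)$.*

### 2.2. Screening procedure

Split the sample in two. From the first part compute a pilot estimate $g$. From the second part, of size $n_1$, compute

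$$S(I)=\sum_{X_i\in I}\big\{2Y_ig(X_i)-g(X_i)^2-2\rho|g(X_i)|\big\},$$

where $\rho\ge0$ is a tolerance. For $\rho=0$, this is the increase in the held-out residual sum of squares when $g$ is replaced by zero on $I$. For normal errors it is then proportional to the split log likelihood ratio of Wasserman, Ramdas, and Balakrishnan (2020).

Given $\ell\in(0,1]$ and $\tau>0$, we *accept* $[a,b]$ if

$$b-a\ge\ell\quad\text{and}\quad S([a,x])\le\tau\ \text{ for all }x\in[a,b].$$

Let $\widehat Z$ be the union of the accepted intervals. The screened estimator and its spline version are

$$\widetilde f=g\,1_{[0,1]\setminus\widehat Z},\qquad \widehat f=\arg\min_{s\in\mathbb G(\widehat Z)}\|s-g\|_2 .$$

Both vanish on $\widehat Z$.

### 2.3. Computational aspects

After sorting the design points, start a cumulative sum at each point and stop when it first exceeds $\tau$. This determines $\widehat Z$, a finite union of intervals, in $O(n_1^2)$ operations. Finding $\widehat f$ is a linear least squares problem. No nonconvex optimization is involved.

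## 3. Large Sample Properties

### 3.1. Convergence and sparsistency

We first recall the conditions of Wang and Kai (2015). Fix $D>0$, and let $\mathcal A_3$ index the knot intervals on which $\max|f|>DM_n^{-r}$. Obtain $\gamma_0$ from $\gamma^*$ by setting to zero every group $A_j$ with $j\notin\mathcal A_3$. For bridge exponent $\alpha\in(0,1)$ and tuning parameter $\lambda_n$, they require

(A.3) $\lambda_n\big(\sum_{j\in\mathcal A_3}\|\gamma_{0,A_j}\|_1^{2\alpha-2}\big)^{1/2}=O(n^{-1/2})$;

(A.4) $\lambda_nn^{(2-\alpha)/2}M_n^{\alpha-1}\to\infty$.

**Proposition 1.** *Suppose that (A.1) holds, $f$ is locally sparse, and the knots are equally spaced with $M_n\asymp n^{1/(2r+1)}$. Then no sequence $\lambda_n$ satisfies both (A.3) and (A.4).*

This concerns the hypotheses of their theorem, and does not say that the group bridge fails to be sparsistent. Our replacement rests on a finite-sample result that needs no smoothness. Write $\|\cdot\|_P$ for the $L_2$ norm under the law $P$ of $X$.

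**Theorem 1 (Oracle inequality).** *Suppose that $X$ has a density and $|f|,|g|\le B$. The following hold conditionally on $g$.*

*(i) If $|f|\le\rho$ on a closed interval $I$ of length at least $\ell$, then $\Pr(I\not\subset\widehat Z)\le4\sigma^2/\tau$. For normal errors this probability is at most $\exp\{-\tau/(2\sigma^2)\}$.*

*(ii) For an absolute constant $C$ and every $0<\eta\le1$,*

$$E\|\widetilde f-f\|_P^2\le(1+\eta)\|g-f\|_P^2+\frac C\eta\Big(\rho^2+\frac{\tau+B^2+\Delta}{n_1\ell}\Big),$$

*where $\Delta=\sigma^2\log(1+n_1)$ in general and $\Delta=\sigma^2$ for normal errors.*

With $\rho=0$, screening does not involve $r$. Thus $\widetilde f$ inherits any adaptivity of the pilot, up to the remainder in (ii).

**Theorem 2 (Convergence and sparsistency).** *Assume (A.1) and (A.2), and let $M_n\asymp n^{1/(2r+1)}$. Let $g$ be the least squares spline from half of the sample, truncated at $\pm\log n$. Take $\tau=1/\ell=\log n$ and $\rho=0$.*

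*(i) $\sup_{f\in\mathcal H_r(L)}E\|\widehat f-f\|_2^2=O(n^{-2r/(2r+1)})$.*

*(ii) If the zero region of $f$ is a finite union of intervals then, with probability tending to one, $\widehat f$ vanishes on every knot interval that meets it.*

*(iii) The Lebesgue measure of $\{x:\widehat f(x)=0,\ f(x)\ne0\}$ tends to zero in probability.*

Conditions (A.3) and (A.4) have been removed, $r\ge2$ is relaxed to $r>0$, and the rate is uniform and holds in expectation. Part (ii) covers the whole zero region, including its endpoints. Unlike the statement of Wang and Kai, it does not ask $\widehat f$ to vanish on other knot intervals where $f$ is merely small.

### 3.2. The minimax rate

Let $K\in\{1,2,\dots,\infty\}$, $\ell\in[0,1]$ and $\delta\in(0,1)$. An estimator $\check f$, possibly randomized, is *$(K,\ell,\delta)$-sparsistent* on a class $\mathcal F$ if

$$\Pr{}_f(\check f=0\text{ on }Z)\ge1-\delta$$

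whenever $f\in\mathcal F$ vanishes on $Z$, a union of at most $K$ nondegenerate closed intervals of length at least $\ell$. Let $R_n(\mathcal F;K,\ell,\delta)$ be the infimum of $\sup_{f\in\mathcal F}E\|\check f-f\|_2^2$ over all such estimators. For the remaining results we assume

(A.5) the errors are normal and $\sigma^2$ is known.

**Theorem 3 (Minimax rate).** *Assume (A.2) and (A.5). Let $\delta\le1/4$, put $t=\log\{\min(K,1/\ell,n)/\delta\}$, and suppose $t\le n$. For all large $n$,*

$$R_n(\mathcal H_r(L);K,\ell,\delta)\asymp n^{-2r/(2r+1)}+\min\Big\{\frac t{n\ell},\Big(\frac tn\Big)^{2r/(2r+1)}\Big\}.$$

*The constants, and the required size of $n$, depend only on $r,L,\sigma$ and $f_X$. The upper bound is attained by screening.*

Stone's rate is therefore retained if and only if $t=O(1+\ell n^{1/(2r+1)})$. For fixed $\ell>0$, the failure probability can be $\exp(-cn^{1/(2r+1)})$, and the order of this exponent cannot be improved. For $\ell=0$, requiring $\delta\to0$ slows the rate even when $K=1$. For $\ell=0$, $K=\infty$ and fixed $\delta$, the rate is $(\log n/n)^{2r/(2r+1)}$.

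### 3.3. The exact constant

Now let $r\ge1$ be an integer, and consider the Sobolev ball

$$\mathcal W=\Big\{f:\int_0^1(f^{(r)})^2\le Q,\ \int_0^1f^2\le1\Big\}.$$

Put $n_*=n^{1/(2r+1)}$, $\varsigma=\sigma^2\int_0^11/f_X$ and $w(x)=(1-x^{2r})_+$. For $0<v\le1$ and $b>0$, define

$$\Pi=\int_0^1(1-x^r)^2dx,\qquad \psi(v)=-\frac12\int_0^1\{vw+\log(1-vw)\}\,dx,\qquad G_b(v)=\frac{2\{b+\psi(v)\}}v .$$

The unconstrained minimax risk is asymptotic to $C_0n^{-2r/(2r+1)}$, where

$$C_0=\min_{m>0}\{Q(\pi m)^{-2r}+\varsigma m\Pi\}$$

is the constant of Pinsker (1980) for this design. The unique minimizer is $m_*=\{2rQ/(\pi^{2r}\varsigma\Pi)\}^{1/(2r+1)}$.

**Theorem 4 (Exact constant).** *Assume (A.2) and (A.5), and suppose that*

$$\ell_n\to0,\qquad \frac{\ell_nn_*}{\log n}\to\infty,\qquad \frac{\log(1/\delta_n)}{\ell_nn_*}\to\beta\in(0,\infty).$$

*For any sequence $K_n$, the quantity $n^{2r/(2r+1)}R_n(\mathcal W;K_n,\ell_n,\delta_n)$ converges to*

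$$C(\beta)=\min_{m>0,\ 0<v\le1}\Big[Q(\pi m)^{-2r}+\varsigma m\max\{\Pi,\ G_{\beta/m}(v),\ G_{\beta/m}(v/2)\}\Big].$$

*Moreover, $C(\beta)=C_0$ if and only if $\beta\le\beta_*$, where*

$$\beta_*=m_*\max_{0<v\le1}\min\{H(v),H(v/2)\}>0,\qquad H(v)=\frac{v\Pi}2-\psi(v).$$

Thus an estimator can be asymptotically minimax, with the exact constant, and fail to be sparse only with probability $\exp(-\beta_*\ell_nn_*)$. Any larger exponent increases the risk. For $r=1$, $\beta_*\approx0.033\,m_*$.

Both $v$ and $v/2$ appear because of overlap. A sparsistent estimator must vanish on each of two overlapping intervals that it cannot distinguish from zero intervals, so the evidence in their intersection is counted twice.

## 4. Conclusion and Discussion

Under the assumptions of Theorem 2, the optimal rate and exact recovery of zeros are compatible without any condition on signal strength. Theorems 3 and 4 show how strong the sparsistency guarantee can be made before accuracy is lost.

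Our procedures are not the group bridge, and we do not claim that the group bridge attains these bounds. The estimator in Theorem 4 is randomized and uses $r$, $Q$ and $\sigma$. We have not determined the exact constant for fixed $\ell$ or under adaptation, and we report no numerical study.

## Appendix: Proofs

### A.1. Proofs of Lemma 1 and Proposition 1

*Lemma 1(a).* The union of $J$ and the support of $B_k$ is an interval of length at most $(d+2)h_n$. On it, $f$ is within $Ch_n^r$ of a Taylor polynomial of degree at most $d$. By equivalence of norms on polynomials, the supremum of $f^2$ there is at most $C(h_n^{2r}+h_n^{-1}\int_Jf^2)$. Now use $\|f-f^*\|_\infty\le Ch_n^r$ and the local stability bound $|\gamma_k^*|\le C\sup_{\operatorname{supp}B_k}|f^*|$ (de Boor (1978)).

*Lemma 1(b).* Delete from $f^*$ every term whose support meets $Z$. Since $B_k\ge0$ and $\sum_kB_k=1$, the deleted part has squared norm at most $(d+1)h_n\sum(\gamma_k^*)^2$, the sum being over deleted terms. Apply (a) to each of these with an interval $J_k\subset Z$. The $J_k$ have bounded overlap and number $O(1/h_n)$, which gives the bound. ∎

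*Proposition 1.* For large $n$, both $\mathcal A_3$ and its complement are nonempty. Hence some $j\in\mathcal A_3$ is adjacent to a knot interval on which $|f|\le DM_n^{-r}$. Lemma 1(a) gives $\|\gamma_{0,A_j}\|_1\le CM_n^{-r}$. So (A.3) forces $\lambda_n=O(n^{-1/2}M_n^{-r(1-\alpha)})$, and

$$\lambda_nn^{(2-\alpha)/2}M_n^{\alpha-1}=O\big\{(n^{1/2}M_n^{-r-1})^{1-\alpha}\big\}=O(M_n^{-(1-\alpha)/2})\to0.\qquad∎$$

### A.2. Proof of Theorem 1

In this subsection write $n$ for $n_1$, and $g_i=g(X_i)$.

**Lemma 2.** *Let $e_1,\dots,e_n$ be independent and centered, with variances at most $\sigma^2$. For numbers $u_i$ and $\lambda>0$, let $\xi=\max_{0\le k\le n}\sum_{i\le k}(e_iu_i-\lambda u_i^2)$. Then*

$$\Pr(\xi>x)\le(1+\lambda x/\sigma^2)^{-1},\qquad E\xi\le\sigma^2\lambda^{-1}\log(1+n)+4\lambda\max_iu_i^2 .$$

*If $Ee^{ye_i}\le e^{\sigma^2y^2/2}$ for all $y$, then $\Pr(\xi>x)\le e^{-2\lambda x/\sigma^2}$ and $E\xi\le\sigma^2/(2\lambda)$.*

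*Proof.* Dubins and Savage (1965) showed that a martingale starting at zero ever exceeds $x$ plus $c$ times its accumulated conditional variance with probability at most $1/(1+cx)$. Taking $c=\lambda/\sigma^2$ gives the first bound. Integrate it up to $T=n\sigma^2/\lambda$, and use Doob's inequality to get $E(\xi-T)_+\le E\xi^2/T\le4\sigma^2\sum u_i^2/T$. For the last assertion, apply the maximal inequality to the supermartingale $\exp\{2\lambda\sigma^{-2}\sum_{i\le k}(e_iu_i-\lambda u_i^2)\}$. ∎

*Part (i).* On $I$, each summand of $S$ is at most $2\varepsilon_ig_i-g_i^2$. Condition on the design, order its points, and apply Lemma 2 with $u_i=2g_i$ and $\lambda=1/4$.

*Part (ii).* Choose a minimal family of accepted intervals $I_1,\dots,I_\nu$ covering the design points in $\widehat Z$, ordered by left endpoint. Their right endpoints are also increasing, and no point lies in three of them. Hence $\nu\le2/\ell$. The sets $I_j\setminus I_{j+1}$, with $I_{\nu+1}=\emptyset$, are disjoint initial segments of accepted intervals and have the same union. Therefore

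$$S(\widehat Z)\le2\tau/\ell. \tag{S.1}$$

Let $\mathcal U$ be the class of unions of closed intervals of length at least $\ell$. Each component of $U\in\mathcal U$ contains a multiple of $\ell$, and $[0,1]$ contains at most $2/\ell$ such multiples. Split each component at one of them. Given the design, this shows that

$$\sup_{U\in\mathcal U}\sum_{X_i\in U}(e_iu_i-\lambda u_i^2)\ \text{ is at most a sum of at most }4/\ell\text{ variables of the form }\xi. \tag{S.2}$$

For any bounded function $u$, with $u_i=u(X_i)$, it follows that

$$E\sup_{U\in\mathcal U}\Big\{n\int_Uu\,dP-\sum_{X_i\in U}u_i-\lambda\Big(n\int_Uu^2dP+\sum_{X_i\in U}u_i^2\Big)\Big\}\le\frac4{\lambda\ell}. \tag{S.3}$$

To see this, we use the offset symmetrization of Liang, Rakhlin, and Sridharan (2015). By Jensen's inequality, replace both integrals by sums over an independent copy of the design. Then exchange the two copies coordinatewise at random. The left side is at most twice the expected supremum in (S.2) with Rademacher $e_i$, and Lemma 2 gives (S.3).

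Put $V=n\int_{\widehat Z}g^2dP$ and $\widehat V=\sum_{X_i\in\widehat Z}g_i^2$. Taking $u=-g^2$ and $\lambda=1/(2B^2)$ in (S.3) gives

$$E\widehat V\le3EV+16B^2/\ell. \tag{S.4}$$

Now let $u=2fg-g^2$, so that $u^2\le9B^2g^2$. Write $D_1=\|\widetilde f-f\|_P^2$ and $D_0=\|g-f\|_P^2$. Then

$$n(D_1-D_0)=S(\widehat Z)+\Big(n\int_{\widehat Z}u\,dP-\sum_{X_i\in\widehat Z}u_i\Big)-2\sum_{X_i\in\widehat Z}\varepsilon_ig_i+2\rho\sum_{X_i\in\widehat Z}|g_i|.$$

Let $\zeta=\eta/60$. The first term on the right is bounded by (S.1). The other three are bounded as follows.

- By (S.3) with $\lambda=\zeta/(9B^2)$, the second has mean at most $\zeta E(V+\widehat V)+36B^2/(\zeta\ell)$.
- By (S.2) and Lemma 2 with $\lambda=\zeta/4$, the third has mean at most $\zeta E\widehat V+C(\Delta+B^2)/(\zeta\ell)$.
- The fourth is at most $\zeta\widehat V+n\rho^2/\zeta$.

Using (S.4) and $V=n\|g-\widetilde f\|_P^2\le2n(D_1+D_0)$, we obtain

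$$ED_1-D_0\le20\zeta(ED_1+D_0)+\frac C\zeta\Big(\rho^2+\frac{\tau+B^2+\Delta}{n\ell}\Big).$$

Since $(1+20\zeta)/(1-20\zeta)\le1+\eta$, part (ii) follows. ∎

### A.3. Proof of Theorem 2

Apply Bernstein's inequality to the polynomial Gram matrix on each knot interval. Outside an event of probability $O(M_ne^{-cn/M_n})$, the empirical norm of the first subsample dominates a fixed multiple of $\|\cdot\|_2$ on $\mathbb G$. Given the design, the mean squared empirical distance from the least squares spline to $f^*$ is $O(h_n^{2r}+M_n/n)$. Hence, for any truncation level $B\in[L,\log n]$,

$$\sup_{f\in\mathcal H_r(L)}E\|g-f\|_2^2=O(n^{-2r/(2r+1)}). \tag{S.5}$$

By Theorem 1, $\widetilde f$ satisfies the same bound, since the remainder is $O(\log^3n/n)$. Projection is a contraction, $\ell\ge h_n$ eventually, and $\int_{\widehat Z}f^2\le\|\widetilde f-f\|_2^2$. Lemma 1(b) therefore gives

$$\|\widehat f-f\|_2\le\|g-f\|_2+\inf_{s\in\mathbb G(\widehat Z)}\|s-f\|_2\le\|g-f\|_2+C(h_n^r+\|\widetilde f-f\|_2).$$

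This proves (i).

If $f$ has $K$ zero intervals, all are eventually longer than $\ell$. By Theorem 1(i), they lie in $\widehat Z$ with probability at least $1-4K\sigma^2/\log n$. The definition of $\mathbb G(\widehat Z)$ gives (ii).

For each $x>0$, the measure in (iii) is at most $|\{0<|f|\le x\}|+x^{-2}\|\widehat f-f\|_2^2$. Let $n\to\infty$ and then $x\to0$. ∎

### A.4. Proof of Theorem 3

Put $h=\max\{\ell,(t/n)^{1/(2r+1)}\}$. Then $1/n\le h\le1$, and the minimum in the theorem equals $t/(nh)$.

**Upper bound.** Screen the pilot in (S.5), truncated at $L$, with minimal length $h$ and $\tau=2\sigma^2t$.

If $h=\ell$, take $\rho=0$. The closure of $Z$ has at most $\min(K,1/\ell,n)$ components, each of length at least $h$.

If $h>\ell$, take $\rho=Lh^r$, so that $\rho^2=L^2t/(nh)$. The closed $h$-neighborhood of $Z$ in $[0,1]$ has at most $\min(K,1/h)\le\min(K,1/\ell,n)$ components, each of length at least $h$. All derivatives of $f$ of order below $r$ vanish on $Z$, so Taylor's formula gives $|f|\le\rho$ on this neighborhood.

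In either case, Theorem 1(i) bounds the failure probability by $\min(K,1/\ell,n)e^{-t}=\delta$. Theorem 1(ii) gives the risk bound.

**Lower bound.** The term $n^{-2r/(2r+1)}$ is the unconstrained lower bound (Stone (1982)). It remains to obtain $t/(nh)$.

If $h\le1/3$, divide $[0,1]$ into $p=\lfloor1/(3h)\rfloor$ equal cells, and let $I_j$ be the middle third of cell $j$. Let $0\le\varphi_j\le1$ be a rescaled copy of a fixed smooth bump, supported in that cell and equal to one on $I_j$. If $h>1/3$, take $p=1$, $I_1=[0,1]$ and $\varphi_1=1$. In both cases $1/(6h)\le p\le1/h$ and $|I_j|\ge\ell$.

For $\mathcal S\subset\{1,\dots,p\}$, set

$$f_{\mathcal S}=a\Big(1-\sum_{j\in\mathcal S}\varphi_j\Big),\qquad a^2=ctp/n .$$

Since $a^2p^{2r}\le c$, all these functions lie in $\mathcal H_r(L)$ when $c$ is small. The variables $D_j=\sigma^{-2}a^2\sum_i\varphi_j(X_i)^2$ satisfy $ED_j\le Cct$. It suffices to bound the risk below by a multiple of $a^2$. Given a sparsistent $\check f$, let $\mathcal T=\{j:\check f\not\equiv0\text{ on }I_j\}$.

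Put $K'=\min(K,p)$. If $t>2\log(1/\delta)$, then $K$, $1/\ell$ and $n$ all exceed $e^{t/2}$, so $K'\ge(e^{t/2}/t)^{1/(2r+1)}/6$. Since $\log(1/\delta)\ge\log4$, one of the following two cases holds for a constant $C_1=C_1(r)$.

*Case 1: $t\le C_1\log(1/\delta)$.* We use a two-point constrained argument of the kind in Brown and Low (1996a) and Cai and Low (2005). For small $c$, the Kullback–Leibler divergence from the law under $f_\emptyset$ to the law under $f_{\{j\}}$ is $ED_j/2\le\frac14\log(1/\delta)$. Under $f_{\{j\}}$, the event $\{j\in\mathcal T\}$ has probability at most $\delta$. The data processing inequality gives

$$\Pr{}_{f_\emptyset}(j\in\mathcal T)\log(1/\delta)\le\tfrac14\log(1/\delta)+\log2 .$$

This probability is thus at most $3/4$, and the risk at $f_\emptyset$ is at least $a^2/12$.

*Case 2: $t\le C_1\log K'$ and $\exp(-\sqrt{K'}/128)\le1/8$.* Put each $j$ in $\mathcal S$ independently with probability $p_0=K'/(32p)$. The inclusion indicators remain independent given the data. The posterior probability of $j\in\mathcal S$ is

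$$\frac{p_0\mathcal L_j}{1-p_0+p_0\mathcal L_j}\ge p_0\min(1,\mathcal L_j),$$

where $\mathcal L_j$ is the likelihood ratio in cell $j$. Given $\mathcal S$ and the design, $\log\mathcal L_j\sim N(\pm D_j/2,D_j)$. For small $c$, Markov's inequality gives $\Pr(\mathcal L_j<K'^{-1/2})\le1/32$. Call $j$ bad when this event occurs. Consider four events.

- $|\mathcal S|>K'/4$. This has probability at most $1/8$.
- More than $p/4$ cells are bad. This has probability at most $1/8$.
- $|\mathcal S|\le K'/4$ and $\mathcal T\cap\mathcal S\ne\emptyset$. By sparsistency, this has probability at most $1/4$.
- At most $p/4$ cells are bad, $|\mathcal T|\ge p/2$, and $\mathcal T\cap\mathcal S=\emptyset$. By posterior independence, this has probability at most $\exp\{-(p/4)p_0K'^{-1/2}\}\le1/8$.

With probability at least $3/8$ none occurs, and then $|\mathcal S|\le p/4$ and $|\mathcal T|<p/2$. In that event $f_{\mathcal S}=a$ and $\check f=0$ on at least $p/4$ of the $I_j$, so the loss is at least $a^2/12$. ∎

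### A.5. Proof of Theorem 4

Write $\ell=\ell_n$ and $\delta=\delta_n$, and note that $n^{-2r/(2r+1)}=n_*/n$.

We use a classical spectral fact (Naimark (1967)). The form $\int_0^1(u^{(r)})^2$ has a complete $L_2$-orthonormal eigenbasis on the Sobolev space (the *free* basis). It also has one on the subspace where $u,\dots,u^{(r-1)}$ vanish at both ends (the *clamped* basis). In both cases the eigenvalues satisfy $\mu_k\sim(\pi k)^{2r}$. After rescaling to an interval $J$, for $u$ in the corresponding space,

$$\int_J(u^{(r)})^2=|J|^{-2r}\sum_k\mu_k\langle u,\phi_{J,k}\rangle^2 .$$

Also, $\|f\|_\infty$ and $\|f'\|_2$ are bounded on $\mathcal W$.

The construction below combines the linear filter of Pinsker (1980), the quadratic test weights of Ermakov (1990), and a passage to white noise in the spirit of Brown and Low (1996b). The lower bound uses localized Gaussian priors in the manner of Golubev and Nussbaum (1990).

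**Step 1: The estimator.** Fix $m>0$ and $v\in(0,1)$. Put $N=mn_*$, $b=\beta/m$, $G=G_b$ and $\bar G=\max\{G(v),G(v/2)\}$.

Divide $[0,1]$ into $q=\lceil\sqrt n\rceil$ equal bins, with counts $n_j$. If a bin is empty, return the zero function. Otherwise let $\bar f$ equal, on each bin, the average of the $f(X_i)$ in that bin. The oscillation of $f$ on a bin is at most the integral of $|f'|$ over it, so

$$\|\bar f-f\|_2^2\le q^{-2}\|f'\|_2^2=O(1/n). \tag{S.6}$$

A *window* consists of $\lfloor\ell q\rfloor-1$ consecutive bins. A *block* is a run of consecutive bins no longer than a window. For a block $J$, let $n_J=q\min n_j$, the minimum being over its bins.

Add independent normal noise to the bin means of the responses in $J$, so that each has variance $\sigma^2q/n_J$. Interpolate with independent Brownian bridges. Given the design, this produces a process

$$dU_J=\bar f\,dx+\sigma n_J^{-1/2}dW_J\quad\text{on }J.$$

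The auxiliary randomness is drawn once for each block, independently across blocks. In the free basis we thus observe

$$y_{J,k}=\theta_{J,k}+z_{J,k},\qquad \theta_{J,k}=\sigma^{-1}n_J^{1/2}\langle\bar f,\phi_{J,k}\rangle,$$

where the $z_{J,k}$, $k\ge1$, are independent standard normal variables. Disjoint blocks are independent given the design. Define

$$c_{J,k}=\min\{1,\mu_k^{1/2}(\pi N|J|)^{-r}\},\qquad w_{J,k}=1-c_{J,k}^2,$$

$$\Lambda_u(J)=\frac12\sum_k\{uw_{J,k}y_{J,k}^2+\log(1-uw_{J,k})\}.$$

Accept a window if, for every division into three consecutive blocks $J_1,J_2,J_3$,

$$\Lambda_{v/2}(J_1)+\Lambda_v(J_2)+\Lambda_{v/2}(J_3)\le\log\{(q+1)^3/\delta\}. \tag{S.7}$$

Empty blocks are allowed and contribute zero. Let $Z_0$ be the union of the accepted windows, and let $Z_1$ be $Z_0$ together with its adjacent bins.

Set $\check f=0$ on $Z_1$. Cut the complement into $O(1/\ell)$ blocks, and on each of them use

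$$\sigma n_J^{-1/2}\sum_k(1-c_{J,k})y_{J,k}\phi_{J,k},$$

truncated at $\pm\sup_{f\in\mathcal W}\|f\|_\infty$.

If $f=0$ on a window, the exponential of the left side of (S.7) has conditional mean one. There are at most $(q+1)^3$ pairs of a window and a division. Hence, with probability at least $1-\delta$, every window on which $f=0$ is accepted. Then $Z_1$ contains every zero interval of length at least $\ell$. So $\check f$ is $(\infty,\ell,\delta)$-sparsistent.

**Step 2: Its risk.** The eigenvalue asymptotics show that a block has $O(N\ell)$ indices with $c_{J,k}<1$. They also show that, for continuous $\varphi$ with $\varphi(1)=0$,

$$\sum_k\varphi(c_{J,k})=N|J|\int_0^1\varphi(x^r)\,dx+o(N\ell), \tag{S.8}$$

uniformly over blocks. Put

$$T_J=\sum_kw_{J,k}\theta_{J,k}^2,\qquad V_J=\sum_kc_{J,k}^2\theta_{J,k}^2,$$

so that $\int_J\bar f^2=\sigma^2(T_J+V_J)/n_J$.

Fix a small $\eta>0$. With probability $1-O(1/n)$, the following hold for all blocks and for $u\in\{v,v/2\}$:

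$$n_J=nf_X(x)\{1+o(1)\}\quad\text{uniformly in }x\in J, \tag{S.9}$$

$$\Lambda_u(J)\ge\tfrac u2(1-\eta)T_J-N|J|\psi(u)-\eta N\ell, \tag{S.10}$$

$$\sum_k\{(1-c_{J,k})y_{J,k}-\theta_{J,k}\}^2\le(1+\eta)V_J+N|J|\Pi+\eta N\ell. \tag{S.11}$$

Here (S.9) follows from Chernoff's bound, uniform continuity of $f_X$, and $\ell\to0$. For the other two, expand the squares and use (S.8).

The terms linear in $z$ have variances at most $4T_J$ and $4V_J$, respectively. They are therefore bounded by $C\sqrt{T_J\log n}$ and $C\sqrt{V_J\log n}$, simultaneously over the at most $q^2$ blocks. For the centered quadratic terms, use

$$\Pr\Big\{\Big|\sum_k a_k(z_k^2-1)\Big|>2\Big(x\sum_k a_k^2\Big)^{1/2}+2x\Big\}\le2e^{-x},\qquad 0\le a_k\le1$$

(Laurent and Massart (2000)), with $x=3\log n$. Since $\log n=o(N\ell)$, (S.10) and (S.11) follow. The exceptional event contributes $O(1/n)$ to the risk, and we now work outside it.

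The threshold in (S.7) is $bN\ell\{1+o(1)\}$. By (S.10) and the identity $b+\psi(u)=uG(u)/2$, every division of an accepted window satisfies

$$\tfrac12T_{J_1}+T_{J_2}+\tfrac12T_{J_3}\le N\bar G\big(\tfrac12|J_1|+|J_2|+\tfrac12|J_3|\big)+O(\eta N\ell). \tag{S.12}$$

Take a minimal cover of $Z_0$ by accepted windows. No bin belongs to three of them, so there are $O(1/\ell)$ windows. In each, let $J_1$ and $J_3$ be its overlaps with the preceding and following windows. The distinct blocks so obtained partition $Z_0$, and each overlap appears in exactly two of the inequalities (S.12).

By (S.9), the factors $\sigma^2/n_{J_i}$ agree within a window up to $1+o(1)$. Weighting (S.12) by this common factor and summing gives

$$\sum_{J\subset Z_0}\frac{\sigma^2T_J}{n_J}\le\frac Nn\Big\{\bar G\int_{Z_0}\frac{\sigma^2}{f_X}+O(\eta)\Big\},$$

where the sum is over the blocks of the partition. For any disjoint family of blocks, Minkowski's inequality gives

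$$\sum_J\frac{\sigma^2V_J}{n_J}\le\big\{Q^{1/2}(\pi N)^{-r}+\|\bar f-f\|_2\big\}^2 .$$

Combine these two bounds with (S.11) on the complement of $Z_1$, and use (S.6). Truncation cannot increase the loss, so

$$\int_{Z_0}f^2+\int_{Z_1^c}(\check f-f)^2\le\frac{n_*}n\big[Q(\pi m)^{-2r}+\varsigma m\max(\Pi,\bar G)+O(\eta)\big]. \tag{S.13}$$

It remains to treat the added bins. Each such bin $J$ adjoins an interval $J'\subset Z_0$ of length $(\log n)/q$. Average the inequality $f(x)^2\le2f(y)^2+2|x-y|\int_{J\cup J'}(f')^2$ over $x\in J$ and $y\in J'$. The sets $J\cup J'$ have bounded overlap, so

$$\int_{Z_1\setminus Z_0}f^2\le\frac C{\log n}\int_{Z_0}f^2+\frac{C\log n}n=o(n_*/n).$$

Let $\eta\to0$ in (S.13), and optimize over $m$ and $v$, using continuity at $v=1$. We obtain $\limsup(n/n_*)R_n\le C(\beta)$.

**Step 3: Priors for the lower bound.** It suffices to take $K_n=1$. A *profile* is a continuous, compactly supported function $s\ge0$ on $[0,\infty)$. Put

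$$e(s)=\int(\pi x)^{2r}s(x)\,dx,\qquad D(s)=\frac12\int\{s-\log(1+s)\}.$$

Consider pairs $(\mathcal E,\mathcal R)$ of two types:

$$\text{I:}\quad\Big(e(s),\int\frac s{1+s}\Big);\qquad\quad\text{II:}\quad\frac{2a}{1+a}\Big(e(s_1),\int s_1\Big)+\frac{1-a}{1+a}\Big(e(s_2),\int s_2\Big).$$

In type II we require $0<a<1$ and

$$aD(s_1)+(1-a)D(s_2)<\beta. \tag{S.14}$$

Let $F(x)$ be the supremum of $\varsigma\mathcal R$ over finite convex combinations of these pairs that satisfy $\varsigma\mathcal E<x$. We show that

$$\liminf(n/n_*)R_n\ge F(Q). \tag{S.15}$$

Fix a combination $(\mathcal E,\mathcal R)=\sum_ip_i(\mathcal E_i,\mathcal R_i)$ with $\varsigma\mathcal E<Q$. Divide $[0,1]$ into intervals $U_i$ with $\int_{U_i}\sigma^2/f_X=p_i\varsigma$. Fix a large $A$, and fill each $U_i$ with cells of length $A/n_*$.

In a region of type I, give every cell the profile $s$. Tile a region of type II with *triples* of consecutive runs of

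$$\lceil a\ell n_*/A\rceil,\qquad\lceil(1-a)\ell n_*/A\rceil,\qquad\lceil a\ell n_*/A\rceil$$

cells, carrying the profiles $s_1,s_2,s_1$. Put $f=0$ on what is left over, which has length $o(1)$. On a cell $J$ with left endpoint $x_J$ and profile $s$, let

$$f=\sum_k\Big\{\frac{\sigma^2s(k/A)}{nf_X(x_J)}\Big\}^{1/2}\zeta_{J,k}\phi_{J,k}.$$

Here the basis is clamped and the $\zeta_{J,k}$ are independent standard normal variables.

Write $o_A(1)$ for a deterministic quantity that tends to zero as $A\to\infty$. Riemann sums and the law of large numbers give

$$\int(f^{(r)})^2=\varsigma\mathcal E+o_A(1)+o_p(1),\qquad \int f^2=o_p(1).$$

Thus $\Pr(f\in\mathcal W)\to1$ for large $A$.

Let $\Gamma$ be the block diagonal matrix with entries $\sum_i\phi_{J,k}(X_i)\phi_{J,l}(X_i)/\{nf_X(x_J)\}$, restricted to coefficients of positive prior variance. Its mean tends to the identity in operator norm. It has $O(n_*)$ nonzero entries, each of variance $O(n_*/n)$. Since $n_*^2/n\to0$,

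$$\|\Gamma-\mathrm{Id}\|_{\rm op}=o_p(1). \tag{S.16}$$

*Regions of type I.* The posterior law of the coefficients in $U_i$ is normal, and its covariance has operator norm $O(1/n)$. By (S.16), the trace of this covariance is

$$\{1+o_p(1)\}\sum_{J,k}\frac{\sigma^2}{nf_X(x_J)}\,\frac{s(k/A)}{1+s(k/A)}=\frac{n_*}n\{p_i\varsigma\mathcal R_i+o_A(1)+o_p(1)\}.$$

Among balls of a given radius, the one centered at the mean has the largest normal probability (Anderson (1955)). Bessel's and Chebyshev's inequalities then show that the loss of any estimator on $U_i$ is at least this trace minus $o_p(n_*/n)$.

*Regions of type II.* Let $I$ consist of the middle run of a triple and one of its outer runs. Then $|I|\ge\ell$. Let $\mathbb P$ be the joint law of $f1_{I^c}$ and the data. Let $\mathbb P_0$ be the corresponding law when the data are generated from $f1_{I^c}$.

Under $\mathbb P$, given the design, $\log(d\mathbb P/d\mathbb P_0)$ is distributed as

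$$\frac12\sum_j\{a_jz_j^2-\log(1+a_j)\},$$

with independent standard normal $z_j$. The $a_j$ are the eigenvalues of $\Sigma^{1/2}\Gamma_I\Sigma^{1/2}$, where $\Sigma$ is diagonal with the values $s(k/A)$ of the cells in $I$, and $\Gamma_I$ is the matching part of $\Gamma$. By (S.16), the ordered $a_j$ equal these values up to a uniform factor $1+o_p(1)$. The conditional mean is therefore

$$\ell n_*\{aD(s_1)+(1-a)D(s_2)+o_A(1)+o_p(1)\},$$

and the conditional variance is $O_p(\ell n_*)$. By (S.14), for large $A$ there is $\beta'<\beta$ such that $d\mathbb P/d\mathbb P_0\le e^{\beta'\ell n_*}$ with $\mathbb P$-probability tending to one, uniformly in $I$.

For a sparsistent $\check f$, the event $\{f1_{I^c}\in\mathcal W,\ \check f\not\equiv0\text{ on }I\}$ has $\mathbb P_0$-probability at most $\delta$. Its $\mathbb P$-probability is thus at most $o(1)+\delta e^{\beta'\ell n_*}=o(1)$. Clamping ensures that $f\in\mathcal W$ implies $f1_{I^c}\in\mathcal W$. Applying this to both choices of $I$ shows that $\check f$ vanishes on a given triple with probability tending to one, uniformly over triples.

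The Gaussian quadratic form $\xi=\int_{\rm triple}f^2$ satisfies $E\xi^2\le3(E\xi)^2$. By the Cauchy–Schwarz inequality, the expected loss on the triple, restricted to $\{f\in\mathcal W\}$, is at least $\{1-o(1)\}E\xi$. Summing over the triples in $U_i$ gives $(n_*/n)\{p_i\varsigma\mathcal R_i+o_A(1)+o(1)\}$.

The maximal risk is at least $E\{\|\check f-f\|_2^2\,1(f\in\mathcal W)\}$. Add the contributions of the regions, and let $n\to\infty$ and then $A\to\infty$. This proves (S.15).

**Step 4: $F(Q)\ge C(\beta)$.** The function $F$ is nonnegative, concave and nondecreasing on $(0,\infty)$. It is finite at $Q$ by Steps 2 and 3, and hence finite everywhere. Let $\vartheta\ge0$ be a supergradient at $Q$. Every pair then satisfies

$$F(Q)\ge\vartheta Q+\varsigma(\mathcal R-\vartheta\mathcal E). \tag{S.17}$$

Since $\mathcal R$ is unbounded over pairs of type I, we have $\vartheta>0$. Write $\vartheta=(\pi m)^{-2r}$, $b=\beta/m$ and $G=G_b$.

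The type I profiles $s(mx)=\min\{T,(x^{-r}-1)_+\}$ give $\mathcal R-\vartheta\mathcal E\to m\Pi$ as $T\to\infty$.

For type II, let $s_v(mx)=vw(x)/\{1-vw(x)\}$ for $0<v<1$, and put $\chi(v)=v\psi'(v)-\psi(v)$. Direct calculation gives

$$D(s_v)=m\chi(v),\qquad \int s_v-\vartheta e(s_v)=2m\psi'(v)=m\Big[G(v)+\frac{2\{\chi(v)-b\}}v\Big],$$

and $G'(v)=2\{\chi(v)-b\}/v^2$. The function $\chi$ increases strictly from $0$ to $\infty$ on $(0,1)$. So $G$ has a unique minimizer $v_0\in(0,1)$, at which $\chi(v_0)=b$.

For $v_0<v<\min(2v_0,1)$, let $a_v\in(0,1)$ solve

$$a_v\chi(v)+(1-a_v)\chi(v/2)=b.$$

Use the profiles $s_v$ and $s_{v/2}$ as $s_1$ and $s_2$. Condition (S.14) holds for $a<a_v$. As $a\uparrow a_v$, the terms in $\chi-b$ cancel, and

$$\mathcal R-\vartheta\mathcal E\to m\,\frac{2a_vG(v)+(1-a_v)G(v/2)}{1+a_v}. \tag{S.18}$$

The difference $G(v)-G(v/2)$ is negative at $v_0$. If it vanishes at some $v$ in the stated range, then (S.18) equals $m\max\{G(v),G(v/2)\}$ there.

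Otherwise the difference is negative throughout the range. This forces $2v_0\ge1$, because it would be positive at $2v_0$ if $2v_0<1$. As $v\uparrow1$ we then have $a_v\to0$, and (S.18) tends to $mG(1/2)=m\max\{G(1),G(1/2)\}$.

In either case (S.17) gives, for some $v\in(0,1]$,

$$F(Q)\ge Q(\pi m)^{-2r}+\varsigma m\max\{\Pi,G(v),G(v/2)\}\ge C(\beta).$$

Together with Step 2 and (S.15), this proves the limit.

**Step 5: The critical exponent.** The objective defining $C(\beta)$ is continuous and diverges as $m\to0$, $m\to\infty$ or $v\to0$. Its minimum is therefore attained.

Since $m_*$ is the unique minimizer defining $C_0$, we have $C(\beta)=C_0$ exactly when some $v\in(0,1]$ satisfies

$$G_{\beta/m_*}(v)\le\Pi\quad\text{and}\quad G_{\beta/m_*}(v/2)\le\Pi .$$

These inequalities are equivalent to $\beta/m_*\le\min\{H(v),H(v/2)\}$. Finally, $\psi(v)=O(v^2)$ as $v\to0$, so $\beta_*>0$. ∎
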